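\documentclass[12pt]{article}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem*{conditionR}{Condition R}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\bsp}{\hat\beta^{\mathrm{sp}}}
\newcommand{\bcv}{\hat\beta^{\mathrm{cv}}}

\title{Latent groups and endogenous regressors\\ without a first-stage model:\\ A necessary and sufficient rank condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines what must be assumed about the first stage for instrumental variables to recover latent groups in a linear panel model. The coefficients are bounded and vary freely over periods and over a fixed number of groups. The first stage may differ in every unit and period. We consider all restrictions on a bounded first stage that are inherited by subpanels, and show that they are of two kinds. With independent observations and bounded fourth moments, if a rank condition holds, the minimax error for the array of coefficients is of order $\min(N,T)^{-1/2}$, as with exogenous regressors. If it fails, no estimator has a smaller worst-case error than one that ignores the data. For a scalar first stage bounded away from zero, excluding any one finite pattern of signs is enough. A single estimator, which minimizes the spectral norm of the array of moment functions, attains the optimal rate whenever the condition holds, and it has a convex version. Under group separation, mixing and further regularity conditions, we classify all but a bounded number of units correctly and obtain inference on the group-by-period coefficients.
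\end{abstract}

\section{Introduction}

This paper studies instrumental variables (IV) estimation of panel data models whose coefficients follow unknown group-specific time paths. We ask how much a researcher needs to know about the relation between the instruments and the regressors.

With homogeneous coefficients the answer is classical. The cross-moment matrix of instruments and regressors must have full column rank, and no model of the first stage is needed. Latent groups change this. Choi and Okui (2024) show that minimizing the usual generalized method of moments (GMM) criterion over coefficients and memberships can fail to determine either. They restore consistency by fitting a first-stage regression with common, grouped or unit-specific slopes and then clustering on the fitted values. The first stage thereby becomes part of the specification. Its slopes must be constant over time, and its time effects must themselves be grouped. In their application to income and democracy, the estimated heterogeneity in some specifications changes considerably with the first-stage model. It is thus natural to ask whether such a model is needed, and what the counterpart of the rank condition is.

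We answer both questions. We represent a first-stage assumption by the set of arrays $(\E[z_{it}x_{it}'])_{i,t}$ that it permits. We require only that the entries be bounded and that a permitted array stay permitted when units or periods are dropped. A finite set of matrices is \emph{free} if the assumption allows its elements to be placed in the cells of the panel in every possible way, up to arbitrarily small errors. Our rank condition is that every convex combination of the elements of a free set has full column rank.

The main result, Theorem \ref{thm:main}, is a dichotomy. It concerns bounded coefficients, a fixed number of groups, and independent observations with bounded fourth moments. If the condition holds, the minimax root mean square error over the $N\times T$ cells is of order $\min(N,T)^{-1/2}$. This is also the rate with a known first stage or with exogenous regressors. If the condition fails, the minimax error equals that of an estimator that does not use the data. No assumption of this type leads to an intermediate rate.

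The condition is weak. Consider one regressor and one instrument, with a first stage bounded away from zero. Monotonicity forbids the sign pattern $(-)$. A time-invariant first stage forbids the pattern $(+\ -)$ within a unit. We show that forbidding \emph{any} one finite array of signs yields the same rate. The magnitudes can be arbitrary in every cell, and the researcher need not know which pattern is forbidden.

One estimator attains the optimal rate under every assumption that satisfies the condition. It arranges the moment functions in a matrix, with units as rows, and minimizes the largest singular value. A semidefinite program satisfies an analogous error bound. Both bounds are deterministic, so they also apply to dependent data.

We then turn to classification and inference, for large and well separated groups, independent units, and mixing time series with moments of all orders. A polynomial-time procedure finds the number of groups and misclassifies a bounded number of units. This cannot be improved to exact recovery under the rank condition alone, but recovery is exact when each unit's first stage keeps a stable direction over time. Under sequential exogeneity, interacting the instruments with $k$ lags of the data gives strong instruments in all but a fraction $O(1/k)$ of the periods. When the variance of the moments is nonsingular, this leads to $\sqrt N$ inference on the coefficients of those periods.

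\subsection*{Related literature}

The closest paper is Choi and Okui (2024), which builds on the grouped fixed effects estimator of Bonhomme and Manresa (2015) and on the failure of GMM for structural breaks found by Hall, Han and Boldea (2012). Su, Shi and Phillips (2016) and Mehrabani (2023) handle endogeneity with penalized unit-specific GMM criteria. Fern\'andez-Val and Lee (2013) also estimate heterogeneous IV coefficients unit by unit. These methods need each unit's own time series to identify its coefficients, which is impossible when the coefficients change every period. Abadie, Gu and Shen (2024) exploit first-stage heterogeneity across observed groups.

Slopes that vary over both units and periods are estimated by least squares methods in Chernozhukov, Hansen, Liao and Zhu (2019), Okui and Wang (2021), and Wang, Phillips and Su (2024). Hong, Su and Jiang (2023) combine instruments with interactive effects for common slopes. Nishi and Okui (2026) study inference on unit-specific coefficients under a group structure. We know of no earlier characterization of the first-stage assumptions under which latent groups can be estimated.

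Several of our tools are borrowed. Franguridi and Moon (2022) proposed minimizing the operator norm of a matrix of moment functions. They prove consistency for a common parameter and take identification in that norm as an assumption. Our contribution is to establish identification, with sharp rates, for an array of coefficients. The convex estimator is a matrix Dantzig selector (Cand\`es and Plan, 2011) with a max-norm constraint (Srebro and Shraibman, 2005). The use of other units as references in classification follows Zhang, Levina and Zhu (2017) and Mugnier (2022). Lemma \ref{lem:pool} adapts a greedy embedding argument from Ramsey theory (Erd\H{o}s and Hajnal, 1989; Fox and Sudakov, 2008). For sign matrices, related connections between excluded patterns and correlation under product measures are known in learning theory; see Sherstov (2010).

\paragraph{Organization of the paper}
Section \ref{sec:model} sets out the model. Section \ref{sec:fail} gives an example in which existing criteria fail. Section \ref{sec:main} contains the rank condition, the estimators and the main theorems. Section \ref{sec:ext} gives two extensions, and Section \ref{sec:concl} summarizes. Proofs not given in the text are in the Appendix.

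\section{Model}\label{sec:model}

We observe $w_{it}=(y_{it},x_{it}',z_{it}')'$ for $i=1,\dots,N$ and $t=1,\dots,T$, with regressors $x_{it}\in\R^d$ and instruments $z_{it}\in\R^m$, $m\ge d$. The model is
\begin{equation}\label{eq:model}
y_{it}=x_{it}'\beta^0_{it}+u_{it},\qquad \E[z_{it}u_{it}]=0,\qquad \beta^0_{it}=\theta^0_{g_i^0t}.
\end{equation}
The memberships $g_i^0\in\{1,\dots,G\}$ and the paths $(\theta^0_{gt})_{t\le T}$ are unknown, and groups may be empty. The coefficients lie in a known ball, whose radius we normalize to one. Thus $\beta^0$ belongs to the set $\mathcal B_G$ of arrays $b=(b_{it})$ with at most $G$ distinct rows and $\|b_{it}\|\le1$. Time-invariant slopes are a special case. Grouped time effects are obtained by including a constant in $x_{it}$ and $z_{it}$.

We identify an array of vectors or matrices with the matrix whose $i$th row lists all coordinates of the entries of unit $i$. The Euclidean or Frobenius norm is $\|\cdot\|$, the spectral norm is $\|\cdot\|_2$, and the nuclear norm is $\|\cdot\|_*$. We write $\sigma(A)=\min_{\|v\|=1}\|Av\|$ and $n=\min(N,T)$. For an array $\Pi$ of matrices and an array $b$ of vectors, $\Pi\circ b$ has entries $\Pi_{it}b_{it}$. The loss is
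\[
\ell(b,\beta^0)=\Bigl(\frac1{NT}\sum_{i=1}^N\sum_{t=1}^T\|b_{it}-\beta^0_{it}\|^2\Bigr)^{1/2}.
\]
It reflects errors in both the paths and the memberships.

The first stage enters through
\begin{equation}\label{eq:first}
\E[z_{it}x_{it}']=\tau\Pi_{it},\qquad \Pi_{it}\in\mathbb A=\{A\in\R^{m\times d}:\|A\|\le1\}.
\end{equation}
Any fixed bound can be reduced to one by rescaling the instruments. The scalar $\tau\in(0,1]$ allows the instruments to become weak as the sample grows, and $\tau=1$ is the standard case. If $\E[z_{it}z_{it}']=I_m$, then $\tau\Pi_{it}$ is the first-stage regression coefficient of cell $(i,t)$.

\begin{definition}
A \emph{first-stage class} is a collection $\F$ of finite arrays with entries in $\mathbb A$ that contains an array of every size and is closed under deleting rows and deleting columns.
\end{definition}

The researcher's assumption is $\Pi\in\F$. Closure under deletion says that an assumption true of a panel is true of its subpanels. Sign restrictions, at most $K$ first-stage groups, at most $K$ breaks per unit, and at most $K$ factors are all of this type. Conditions on full-sample averages are not, and our necessity result does not address them.

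\section{Existing approaches do not work}\label{sec:fail}

Choi and Okui (2024) show that summing moment functions over units can remove the information about groups. When the coefficients vary over time, summing over periods can remove it too. Two-stage least squares does not repair this, even if the instrument is strong and has the same sign in every cell.

Let $m=d=1$, and ignore the scale normalizations in this section. Let $N$ and $T$ be multiples of four. Let $(a_i,c_i)$ take each value in $\{-1,1\}^2$ equally often, and likewise $(f_t,h_t)$. Set
\begin{equation}\label{eq:example}
\beta^0_{it}=1+\tfrac14a_if_t,\qquad x_{it}=\pi_{it}z_{it}+v_{it},\qquad \pi_{it}=1+\tfrac12c_ih_t.
\end{equation}
Here the $z_{it}$ are independent uniform signs, and $(u_{it},v_{it})$ are i.i.d., bounded, centered and independent of the instruments. The true groups are given by $a_i$. The attribute $c_i$ affects only the first stage.

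Consider the false parameter that groups units by $c_i$ and sets all coefficients to one. The expected moment function is then $a_if_t/4+a_ic_if_th_t/8$. It sums to zero over $t$ for every unit. It also sums to zero over each false group in every period.

Next consider two-stage estimation. The time average of $\pi_{it}$ is one for every unit. Hence the population fitted value is $z_{it}$, whether the first-stage slope is taken to be common, grouped or unit-specific. Up to a constant, the expected second-stage criterion is $\sum_{i,t}(\pi_{it}\beta^0_{it}-b_{it})^2$, and
\[
\pi_{it}\beta^0_{it}=1+\tfrac12c_ih_t+\tfrac14a_if_t+\tfrac18a_ic_if_th_t.
\]
This is a singular value decomposition with distinct singular values. The unique best approximation of rank two is therefore $1+c_ih_t/2$, which is itself a two-group array. We have proved the following.

\begin{proposition}\label{prop:fail}
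In design \eqref{eq:example}, all unit-level and all group-by-period population moment conditions hold at a parameter whose groups are given by $c_i$. The population two-stage criterion, with a time-invariant first-stage slope and two groups of time-varying coefficients, also groups the units by $c_i$. This classification is wrong for half of the units.
\end{proposition}

Design \eqref{eq:example} lies outside the assumptions of Choi and Okui (2024), so the proposition does not contradict their theorems.

\section{A rank condition and an estimation strategy}\label{sec:main}

\subsection{The rank condition}

\begin{definition}
A finite nonempty set $\mathcal A\subset\mathbb A$ is \emph{free} in $\F$ if, for every finite array $P$ with entries in $\mathcal A$ and every $\epsilon>0$, there is $\Pi\in\F$ of the same size with $\max_{i,t}\|\Pi_{it}-P_{it}\|\le\epsilon$.
\end{definition}

\begin{conditionR}
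Every matrix in the convex hull of a set that is free in $\F$ has rank $d$.
\end{conditionR}

If $\F$ permits only $\Pi_{it}\equiv A$, this is the classical rank condition. In general it allows the first stage to average to zero in every row and every column, because it constrains only values that can be mixed without restriction.

\begin{proposition}\label{prop:examples}
A first-stage class satisfies Condition R in each of the following cases. The constant $c>0$, the function $\phi$ and the pattern are common to all members of the class.
\begin{enumerate}[label=(\alph*)]
\item For every unit $i$ there is $W_i\in\mathbb A$ such that
\begin{equation}\label{eq:stable}
(W_iv)'\Pi_{it}v\ge c\|v\|^2\quad\text{for all }t\text{ and all }v\in\R^d.
\end{equation}
The roles of units and periods may also be exchanged.
\item $\Pi_{it}=\phi(a_i,f_t)$, where $\phi$ is continuous on a product of compact metric spaces and has rank $d$ everywhere.
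\item $m=d=1$, $|\Pi_{it}|\ge c$, and some fixed finite pattern of signs never occurs as a subarray of $(\operatorname{sign}\Pi_{it})$.
\end{enumerate}
\end{proposition}

Case (a) includes design \eqref{eq:example}. It also includes common, grouped and unit-specific first-stage slopes with time effects. To see this, let $x_{it}=(\tilde x_{it}',1)'$ and $z_{it}=(\tilde z_{it}',1)'$, where $\tilde z_{it}$ is centered with time-invariant variance $\Sigma_i$. Let $\tilde x_{it}=\Gamma_i'\tilde z_{it}+\mu_{it}+v_{it}$ with $\E[z_{it}v_{it}']=0$. Then
\[
\E[z_{it}x_{it}']=\begin{pmatrix}\Sigma_i\Gamma_i&0\\ \mu_{it}'&1\end{pmatrix}.
\]
If these matrices are bounded and $\sigma(\Sigma_i\Gamma_i)$ is bounded away from zero, \eqref{eq:stable} holds with $W_i$ proportional to $\operatorname{diag}(\Sigma_i\Gamma_i,\epsilon)$ for a small $\epsilon>0$. The effects $\mu_{it}$ need no group structure.

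Case (c) allows each unit's first stage to change sign up to $K$ times at its own dates, since an alternating row of length $K+2$ is then excluded. It also allows the sign to be that of a $K$-factor index $a_i'f_t$, since $K+1$ periods then cannot display all sign vectors. Neither example restricts the magnitudes within $[c,1]$.

\subsection{Spectral GMM}

Let $\psi_{it}(v)=z_{it}(y_{it}-x_{it}'v)$, and let $\Psi(b)$ be the array with entries $\psi_{it}(b_{it})$. The \emph{spectral GMM} estimator is
\[
\bsp\in\arg\min_{b\in\mathcal B_G}\|\Psi(b)\|_2.
\]
Ordinary GMM gives all cells the same weight. The spectral norm maximizes over all products of a unit weight and a period weight, so a false parameter must escape detection by all of these weightings at once.

Like Kmeans, this problem is combinatorial. For a convex version, let $\mathcal K_L$ be the set of arrays $b_{it}=F_t\Lambda_i$, with vectors $\|\Lambda_i\|\le1$ and matrices $\|F_t\|\le L$ of any conformable dimension. Equivalently, $b$ is the off-diagonal block of a positive semidefinite matrix $\left(\begin{smallmatrix}X&b\\b'&Y\end{smallmatrix}\right)$ with $X_{ii}\le1$ and with each $d\times d$ diagonal block of $Y$ having trace at most $L^2$. Taking $\Lambda_i$ to be a vector of group indicators shows that $\mathcal B_G\subset\mathcal K_{\sqrt G}$. With $L=\sqrt G$ and a tuning parameter $\lambda$, define
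\[
\bcv\in\arg\min\{\|b\|_*:\ b\in\mathcal K_L,\ \|\Psi(b)\|_2\le\lambda\},
\]
and set $\bcv=0$ if the constraints are infeasible. Because $\Psi$ is affine, this is a semidefinite program. Neither estimator uses $\F$, $\Pi$ or $\tau$.

Define the noise arrays $U_{it}=z_{it}u_{it}$ and $V_{it}=z_{it}x_{it}'-\tau\Pi_{it}$.

\begin{theorem}\label{thm:bound}
Suppose that $\F$ satisfies Condition R. There is a constant $C$, depending only on $\F$ and $G$, such that for all $N$, $T$, $\tau$, $\Pi\in\F$ and $\beta^0\in\mathcal B_G$, and every realization of the data,
\begin{equation}\label{eq:bound}
\ell(\bsp,\beta^0)\le C\Bigl(\frac{\|U\|_2+\|V\|_2}{\tau\sqrt{NT}}+\frac1{\sqrt n}\Bigr).
\end{equation}
If $\lambda\ge\|U\|_2$, the same bound holds for $\bcv$ with $\lambda$ in place of $\|U\|_2$.
\end{theorem}

The theorem needs no group separation, no lower bound on group sizes, and no relation between $N$ and $T$. Whenever $\|U\|_2+\|V\|_2=O_p(\sqrt N+\sqrt T)$, the error of $\bsp$ is $O_p(1/(\tau\sqrt n))$. The convex estimator has this rate on the event $\lambda\ge\|U\|_2$ if $\lambda$ is a multiple of $\sqrt N+\sqrt T$.

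\begin{remark}[Constants]
The constant produced by the general proof is very large. Under \eqref{eq:stable} it can be made explicit. For $\Delta=\bsp-\beta^0$, the array $(W_i\Delta_{it})$ has rank at most $2Gmd$ and Frobenius norm at most $\|\Delta\|$. Hence $c\|\Delta\|^2\le\sqrt{2Gmd}\,\|\Delta\|\,\|\Pi\circ\Delta\|_2$. Inequality \eqref{eq:basic} in the Appendix then gives
\[
\ell(\bsp,\beta^0)\le\frac{2\sqrt{2Gmd}}{c}\cdot\frac{\|U\|_2+\sqrt G\|V\|_2}{\tau\sqrt{NT}}.
\]
\end{remark}

\subsection{Necessity and the optimal rate}

Fix $G\ge2$ and $M\ge8md$. Let $\mathcal P$ be the set of pairs $(P,\beta^0)$, with $\beta^0\in\mathcal B_G$, such that under $P$ the $w_{it}$ are independent over $i$ and $t$, equations \eqref{eq:model} and \eqref{eq:first} hold for some $\Pi\in\F$, and $\E\|z_{it}u_{it}\|^4$ and $\E\|z_{it}x_{it}'\|^4$ are at most $M^4$. Define
\[
\mathcal R_{NT}(\F,\tau)=\inf_{\hat\beta}\sup_{(P,\beta^0)\in\mathcal P}\E_P\,\ell(\hat\beta,\beta^0),\qquad r_{NT}=\min\Bigl\{1,\frac1{\tau\sqrt n}\Bigr\}.
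\]
The infimum includes estimators that know $\F$ and $\tau$.

\begin{theorem}\label{thm:main}
Let $\F$ be any first-stage class.
\begin{enumerate}[label=(\alph*)]
\item If Condition R holds, there is $C=C(\F,G,M)$ such that, for all $N$, $T$ and $\tau$,
\[
\tfrac14r_{NT}\le\mathcal R_{NT}(\F,\tau)\le Cr_{NT}.
\]
The estimator $\bsp$ attains the upper bound. The lower bound holds even if $\Pi$ is known.
\item If Condition R fails, then $\mathcal R_{NT}(\F,\tau)=1$ for all $N$, $T$ and $\tau$. This is the worst-case risk of $\hat\beta=0$. The same is true in the submodel with two time-invariant coefficient vectors $e$ and $-e$, for a suitable known unit vector $e$. In that submodel, every rule that divides the units into two groups has a worst-case expected misclassification rate, minimized over labelings, of at least $\frac12-\frac1{2\sqrt N}$.
\end{enumerate}
\end{theorem}

Uniformly consistent estimation is therefore possible if and only if Condition R holds and $\tau^2\min(N,T)\to\infty$. The proof of the lower bound in (a) also applies, with a different constant, to a regression with bounded exogenous regressors and Gaussian errors. So for $\tau=1$, endogeneity has no cost in the rate.

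Theorem \ref{thm:main} and Proposition \ref{prop:examples} settle the role of sign restrictions. Let $m=d=1$, let the magnitudes $|\Pi_{it}|$ be arbitrary in $[c,1]$, and let $\F$ restrict only the signs. If every sign pattern is allowed, then $\{-1,1\}$ is free and part (b) applies. If even one pattern is excluded, part (a) applies.

\begin{remark}[Source of the failure]\label{rem:failure}
Let $z_{it}$, $\pi_{it}$ and $v_{it}$ be independent uniform signs. Let $x_{it}=\pi_{it}z_{it}+v_{it}$ and $y_{it}=\beta_i(\pi_{it}z_{it}-v_{it})$ with $\beta_i=\pm1$. Given $(\pi_{it})$, the instrument is strong in every cell and independent of the error $u_{it}=-2\beta_iv_{it}$. Yet after averaging over $\pi_{it}$, the pair $(x_{it},y_{it})$ is uniform on $\{(\pm2,0),(0,\pm2)\}$, whatever the values of $z_{it}$ and $\beta_i$. Theorem \ref{thm:main} says that cancellation of this kind is the only obstacle. Part (b) concerns the moment model $\mathcal P$; parametric restrictions on the errors could supply further information.
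\end{remark}

\subsection{Group memberships and the number of groups}

We now treat $G$ as an upper bound on the true number of groups $G^0$. Measure the distance between two paths by $(T^{-1}\sum_t\|b_t-\tilde b_t\|^2)^{1/2}$. The procedure uses a threshold $\rho$ and has three steps.
\begin{enumerate}[label=(\arabic*)]
\item Compute $\bcv$.
\item Call a row of $\bcv$ central if at least $\rho N$ rows lie within distance $2\rho$ of it. Greedily select a maximal set of central rows whose pairwise distances exceed $6\rho$. Denote them by $(\tilde\theta_{gt})_{t\le T}$, $g=1,\dots,\hat G$.
\item Let $\mathcal H_i$ consist of the sequences $H_t=z_{jt}x_{jt}'$ for $j\ne i$, together with the $md$ constant sequences given by the standard basis of $\R^{m\times d}$. Let $\hat g_i$ minimize
\[
S_i(g)=\max_{h\le\hat G}\ \max_{H\in\mathcal H_i}\Bigl|\frac1T\sum_{t=1}^T\psi_{it}(\tilde\theta_{gt})'H_t(\tilde\theta_{ht}-\tilde\theta_{gt})\Bigr|.
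\]
\end{enumerate}
Step (3) tries the observed first stage of every other unit as a weight for the moments of unit $i$.

\begin{assumption}\label{ass:class}
The following hold with constants that do not depend on $i$, $t$, $N$ or $T$.
\begin{enumerate}[label=(\alph*)]
\item $\tau=1$ and $\Pi\in\F$, where $\F$ satisfies Condition R.
\item There are $G^0\le G$ groups. For some $c_0>0$, each has at least $c_0N$ members, and the paths of different groups are at distance at least $c_0$.
\item Units are independent. Each $(w_{it})_t$ is strongly mixing with coefficients $\alpha(l)\le C_0\exp(-c_1l^{c_2})$, where $c_1,c_2>0$. For every $p$, $\E\|w_{it}\|^p$ is bounded.
\item $N,T\to\infty$ with $N\le T^\kappa$ for some $\kappa>0$. With $\bar\lambda=\lambda/\sqrt{NT}$, we have $n^{1/4}\bar\lambda\to\infty$, $\rho\to0$ and $\bar\lambda^2/\rho^3\to0$.
\end{enumerate}
\end{assumption}

Parts (b) and (c) are of the kind usual in this literature. Part (d) holds with $\bar\lambda=n^{-1/5}$ and $\rho=n^{-1/10}$, and it lets $T$ be an arbitrarily small power of $N$.

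\begin{theorem}\label{thm:class}
Suppose that Assumption \ref{ass:class} holds, and fix $c>0$. There is $C=C(\F,G,c_0)$ such that, with probability approaching one, $\hat G=G^0$ and, after relabeling,
\begin{enumerate}[label=(\alph*)]
\item $\hat g_i\ne g_i^0$ for at most $C$ units;
\item $\hat g_i=g_i^0$ for every unit that satisfies \eqref{eq:stable}.
\end{enumerate}
\end{theorem}

The constant in (a) cannot be replaced by zero, or by any number independent of $\F$. Consider the class of $\pm1$ arrays in which at most $K$ rows contain a $-1$. It satisfies Condition R. Using the construction of Remark \ref{rem:failure} in those $K$ rows makes the distribution of the data free of their memberships.

\subsection{Inference}

Even with known groups, $z_{it}$ may be irrelevant for a group in a given period, because $\Pi_{it}$ may average to zero over its members. We therefore add interactions with $k$ lags:
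\[
\zeta_{it}=\bigl(z_{it}',\ (x_{i,t-1}z_{i,t-1}'z_{it})',\ \dots,\ (x_{i,t-k}z_{i,t-k}'z_{it})'\bigr)'\in\R^{m+kd},\qquad t>k.
\]

\begin{assumption}\label{ass:seq}
$\E[z_{it}u_{it}\mid w_{i1},\dots,w_{i,t-1}]=0$ for all $i$ and $t$.
\end{assumption}

This makes $\zeta_{it}$ a valid instrument. Let $\Gamma_{gt}$ and $\Omega_{gt}$ be the averages of $\E[\zeta_{it}x_{it}']$ and $\E[\zeta_{it}\zeta_{it}'u_{it}^2]$ over the true group $g$. Let $\hat\Gamma$, $\hat\gamma$ and $\hat\Omega(v)$ be the averages of $\zeta_{it}x_{it}'$, $\zeta_{it}y_{it}$ and $\zeta_{it}\zeta_{it}'(y_{it}-x_{it}'v)^2$ over the $\hat N_g$ units with $\hat g_i=g$. With $\hat J=(\hat\Gamma'\hat\Gamma)^{-1}\hat\Gamma'$, define
\begin{gather*}
\hat\theta_{gt}=\hat J\hat\gamma,\qquad \hat\Sigma_{gt}=\hat J\hat\Omega(\hat\theta_{gt})\hat J',\\
\mathrm{AR}_{gt}(v)=\hat N_g(\hat\gamma-\hat\Gamma v)'\hat\Omega(v)^{-1}(\hat\gamma-\hat\Gamma v).
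\end{gather*}
The last is the Anderson--Rubin statistic in the form of Stock and Wright (2000).

\begin{theorem}\label{thm:inference}
Suppose that Assumptions \ref{ass:class} and \ref{ass:seq} hold, and fix a group $g$.
\begin{enumerate}[label=(\alph*)]
\item There are constants $c_*,C>0$, not depending on $k$, such that for all large $N$ we have $\sigma(\Gamma_{gt})\ge c_*$ in all but at most $CT/k$ of the periods $t>k$.
\item Fix $k$. Along any nonrandom sequence of periods $t>k$ with $\sigma(\Omega_{gt})$ bounded away from zero, $\mathrm{AR}_{gt}(\theta^0_{gt})\to_d\chi^2_{m+kd}$.
\item If in addition $\sigma(\Gamma_{gt})\ge c_*$ along the sequence, then $\hat\Sigma_{gt}=O_p(1)$ and
\[
\hat N_g^{1/2}\hat\Sigma_{gt}^{-1/2}(\hat\theta_{gt}-\theta^0_{gt})\to_d\mathcal N(0,I_d).
\]
\end{enumerate}
\end{theorem}

Part (a) derives the relevance of the interacted instruments from Condition R. Part (b) gives confidence sets that remain valid in the exceptional periods, so the researcher need not know which periods these are. We do not claim that $\hat\theta_{gt}$ is efficient.

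\section{Extensions}\label{sec:ext}

\subsection{Fixed effects and factor structures}

The analysis of the convex estimator uses only that $\beta^0$ has low rank and a bounded factorization.

\begin{theorem}\label{thm:lowrank}
Suppose that $\F$ satisfies Condition R and $\Pi\in\F$. Let $\beta^0$ be any array in $\mathcal K_L$ of rank at most $r$, and compute $\bcv$ over $\mathcal K_L$. The bound of Theorem \ref{thm:bound} for $\bcv$ holds with $C=C(\F,r,L)$.
\end{theorem}

This covers bounded unit fixed effects, interactive effects with bounded loadings and factors, and memberships that change at a bounded number of common dates. It also provides an IV estimator for the factor slopes of Chernozhukov, Hansen, Liao and Zhu (2019) when loadings and factors are bounded.

\subsection{Instruments that are irrelevant in part of the panel}

An instrument may have no effect for some units or in some periods. This does not harm estimation elsewhere, even if the affected cells are unknown.

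\begin{theorem}\label{thm:local}
Let $\Pi$ be any array with entries in $\mathbb A$, let $\beta^0\in\mathcal B_G$, and suppose that $\F$ satisfies Condition R. For every set of units $S$ and set of periods $R$ such that $(\Pi_{it})_{i\in S,t\in R}\in\F$, the quantity
\[
\Bigl(\frac1{NT}\sum_{i\in S}\sum_{t\in R}\|\bsp_{it}-\beta^0_{it}\|^2\Bigr)^{1/2}
\]
is at most the right-hand side of \eqref{eq:bound}.
\end{theorem}

\section{Conclusion}\label{sec:concl}

This paper characterizes the first-stage assumptions, among those inherited by subpanels, under which instruments recover grouped and time-varying coefficients. One rank condition separates the assumptions that give the exogenous rate from those under which the data do not reduce the worst-case error. Spectral GMM attains that rate without a first-stage model. Under further regularity conditions, its convex version leads to the number of groups, to the memberships of all but boundedly many units, and to confidence sets. The results concern rates and limit distributions. We have not studied finite-sample performance or a data-driven choice of $\lambda$ and $\rho$.

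\section*{References}
\begingroup\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}\setlength{\parsep}{0pt}}
\item Abadie, A., J. Gu and S. Shen (2024). Instrumental variable estimation with first-stage heterogeneity. \emph{Journal of Econometrics} 240.
\item Bonhomme, S. and E. Manresa (2015). Grouped patterns of heterogeneity in panel data. \emph{Econometrica} 83, 1147--1184.
\item Cand\`es, E. J. and Y. Plan (2011). Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. \emph{IEEE Transactions on Information Theory} 57, 2342--2359.
\item Chernozhukov, V., C. Hansen, Y. Liao and Y. Zhu (2019). Inference for heterogeneous effects using low-rank estimation of factor slopes. arXiv:1812.08089.
\item Choi, J. and R. Okui (2024). Latent group structure in linear panel data models with endogenous regressors. arXiv:2405.08687.
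\item Doukhan, P. (1994). \emph{Mixing: Properties and Examples}. Springer.
\item Erd\H{o}s, P. and A. Hajnal (1989). Ramsey-type theorems. \emph{Discrete Applied Mathematics} 25, 37--52.
\item Fern\'andez-Val, I. and J. Lee (2013). Panel data models with nonadditive unobserved heterogeneity: Estimation and inference. \emph{Quantitative Economics} 4, 453--481.
\item Fox, J. and B. Sudakov (2008). Induced Ramsey-type theorems. \emph{Advances in Mathematics} 219, 1771--1800.
\item Franguridi, G. and H. R. Moon (2022). A uniform bound on the operator norm of sub-Gaussian random matrices and its applications. \emph{Econometric Theory} 38. arXiv:1905.01096.
\item Hall, A. R., S. Han and O. Boldea (2012). Inference regarding multiple structural changes in linear models with endogenous regressors. \emph{Journal of Econometrics} 170, 281--302.
\item Hong, S., L. Su and T. Jiang (2023). Profile GMM estimation of panel data models with interactive fixed effects. \emph{Journal of Econometrics} 235.
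\item Lata{\l}a, R. (2005). Some estimates of norms of random matrices. \emph{Proceedings of the American Mathematical Society} 133, 1273--1282.
\item Mehrabani, A. (2023). Estimation and identification of latent group structures in panel data. \emph{Journal of Econometrics} 235.
\item Mugnier, M. (2022). A simple and computationally trivial estimator for grouped fixed effects models. arXiv:2203.08879.
\item Nishi, M. and R. Okui (2026). Inference methods for unit-specific coefficients in panel data models with latent group structure. arXiv:2606.22035.
\item Okui, R. and W. Wang (2021). Heterogeneous structural breaks in panel data models. \emph{Journal of Econometrics} 220, 447--473.
\item Recht, B., M. Fazel and P. A. Parrilo (2010). Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization. \emph{SIAM Review} 52, 471--501.
\item Sherstov, A. A. (2010). Communication complexity under product and nonproduct distributions. \emph{Computational Complexity} 19, 135--150.
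\item Srebro, N. and A. Shraibman (2005). Rank, trace-norm and max-norm. \emph{Proceedings of the 18th Conference on Learning Theory}, 545--560.
\item Stock, J. H. and J. H. Wright (2000). GMM with weak identification. \emph{Econometrica} 68, 1055--1096.
\item Su, L., Z. Shi and P. C. B. Phillips (2016). Identifying latent structures in panel data. \emph{Econometrica} 84, 2215--2264.
\item Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\item Wang, Y., P. C. B. Phillips and L. Su (2024). Panel data models with time-varying latent group structures. \emph{Journal of Econometrics} 240. arXiv:2307.15863.
\item Zhang, Y., E. Levina and J. Zhu (2017). Estimating network edge probabilities by neighbourhood smoothing. \emph{Biometrika} 104, 771--783.
\end{list}
\endgroup

\appendix
\section{Proofs of theorems}

\subsection{Lemmas}

A rectangle $S\times R$ is a set of rows crossed with a set of columns. Given probability vectors $\mu$ on the rows and $\nu$ on the columns, write
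\[
\bar\Pi_{S,R}=\frac1{\mu(S)\nu(R)}\sum_{i\in S}\sum_{t\in R}\mu_i\nu_t\Pi_{it}.
\]
The first lemma says that Condition R forces the classical rank condition to hold on some large rectangle.

\begin{lemma}\label{lem:pool}
Suppose that $\F$ satisfies Condition R. There is $\delta\in(0,1)$ with the following property. For every $\Pi\in\F$ and all probability vectors $\mu,\nu$ with entries at most $\delta$, there is a rectangle with $\mu(S)\ge\delta$, $\nu(R)\ge\delta$ and $\sigma(\bar\Pi_{S,R})\ge\delta$.
\end{lemma}

The second lemma is the identification inequality behind all of our upper bounds.

\begin{lemma}\label{lem:ident}
Suppose that $\F$ satisfies Condition R. For every $\eta\in(0,1)$ there is $C_\eta$ such that, for all $N$ and $T$, every $N\times T$ array $\Pi\in\F$, and every array $\Delta$ of vectors in $\R^d$ with $\max_{i,t}\|\Delta_{it}\|\le D$,
\[
\|\Delta\|\le\eta\|\Delta\|_*+C_\eta\bigl\{\|\Pi\circ\Delta\|_2+D(\sqrt N+\sqrt T)\bigr\}.
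\]
\end{lemma}

In particular, if $\|\Delta\|_*\le K\|\Delta\|$ for some $K\ge1$, the choice $\eta=1/(2K)$ gives
\begin{equation}\label{eq:cone}
\|\Delta\|\le C(K)\bigl\{\|\Pi\circ\Delta\|_2+D(\sqrt N+\sqrt T)\bigr\},\qquad C(K)=2C_{1/(2K)}.
\end{equation}
The third lemma is a version of Schur's bound for entrywise products.

\begin{lemma}\label{lem:schur}
For every array $V$ of $m\times d$ matrices and every $b\in\mathcal K_L$, $\|V\circ b\|_2\le L\|V\|_2$.
\end{lemma}

\subsection{Proofs of lemmas}

\subsubsection{Proof of Lemma \ref{lem:pool}}

\emph{Step 1: reduction to finitely many colors.} Given a finite partition of $\mathbb A$, call its cells colors. Every array then has a coloring. Call a nonempty set $J$ of colors \emph{unrestricted} if every finite array of colors from $J$ is the coloring of a member of $\F$. We claim that there is a partition for which $\sigma$ is bounded away from zero on the convex hull of $\bigcup J$, for every unrestricted $J$.

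Suppose not. For each $q$, take a partition into cells of diameter at most $1/q$. By Carath\'eodory's theorem there are an unrestricted $J_q$, matrices $A_0^q,\dots,A_{md}^q\in\bigcup J_q$ and convex weights $p^q_l$ with $\sigma(\sum_lp_l^qA_l^q)\le1/q$. Along a subsequence, $A_l^q\to A_l$ and $p_l^q\to p_l$, so that $\sigma(\sum_lp_lA_l)=0$. Take any array $(A_{l(i,t)})$. Some member of $\F$ has the same coloring as $(A^q_{l(i,t)})$, and its entries are within $1/q+\max_l\|A_l^q-A_l\|$ of $A_{l(i,t)}$. Thus $\{A_0,\dots,A_{md}\}$ is free, which contradicts Condition R.

Fix such a partition. There are finitely many sets of colors. Also, since $\F$ is closed under deletion, an array of colors that does not occur in $\F$ still does not occur after it is enlarged. Hence there are $c\in(0,1]$ and an integer $k$ such that each nonempty $J$ has at least one of two properties:
\begin{enumerate}[label=(\roman*)]
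\item $\sigma\ge c$ on the convex hull of $\bigcup J$;
\item some $k\times k$ array $P$ of colors from $J$ is not the coloring of any subarray of a member of $\F$.
\end{enumerate}

\emph{Step 2: making one color rare.} Let $J$ satisfy (ii), let $p\in(0,1)$, and put $\beta_p=p^k/(2k^2)$. Suppose that $\Pi\in\F$ and that the entries of $\mu$ and $\nu$ are at most $\beta_p$. We claim that there are a color $j\in J$ and a rectangle with $\mu(S),\nu(R)\ge\beta_p$ on which color $j$ has relative mass less than $p$ under $\mu\otimes\nu$.

Scan the rows in order, closing a block as soon as its mass reaches $1/(2k)$. Each block has mass less than $1/k$, so we obtain $k$ consecutive blocks $S_1,\dots,S_k$. Form column blocks $R_1^0,\dots,R_k^0$ in the same way. At stage $r=1,\dots,k$, look for a row $i\in S_r$ such that, for every $l\le k$, the set
\[
R_l^r=\{t\in R_l^{r-1}:\ \Pi_{it}\text{ has color }P_{rl}\}
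\]
satisfies $\nu(R_l^r)\ge p\,\nu(R_l^{r-1})$. If all stages succeeded, the chosen rows and one column from each $R_l^k$ would form a subarray with coloring $P$. So there is a first stage $r$ that fails. Every row of $S_r$ then violates the inequality for some $l$. A subset $S\subset S_r$ of mass at least $1/(2k^2)$ violates it for the same $l$. Take $R=R_l^{r-1}$, which has mass at least $p^{k-1}/(2k)$, and $j=P_{rl}$. This proves the claim.

\emph{Step 3: removing colors one at a time.} We show by induction on $|J|$ that there are $p_J,\delta_J\in(0,1)$ with the following property. Suppose that $\Pi\in\F$, the entries of $\mu,\nu$ are at most $\delta_J$, and the colors outside $J$ have total mass at most $p_J$. Then some rectangle has $\mu(S),\nu(R)\ge\delta_J$ and $\sigma(\bar\Pi_{S,R})\ge c/2$.

For $J=\emptyset$ the statement is vacuous with $p_J=\delta_J=1/2$. If $J$ satisfies (i), take $p_J=c/4$, $\delta_J=1/2$ and the whole array. Its average has $\sigma\ge(1-p_J)c-p_J\ge c/2$. Otherwise $J$ satisfies (ii), and we put
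\[
p=\tfrac12\min_{j\in J}p_{J\setminus\{j\}},\qquad p_J=p\beta_p^2,\qquad \delta_J=\beta_p\min_{j\in J}\delta_{J\setminus\{j\}}.
\]
Step 2 gives a color $j$ and a rectangle. Condition $\mu$ and $\nu$ on its sides. The conditional weights are at most $\delta_J/\beta_p\le\delta_{J\setminus\{j\}}$. The colors outside $J\setminus\{j\}$ have conditional mass at most $p+p_J/\beta_p^2\le p_{J\setminus\{j\}}$. The induction hypothesis yields a subrectangle whose average has $\sigma\ge c/2$. Its sides have original mass at least $\beta_p\delta_{J\setminus\{j\}}\ge\delta_J$, and conditioning does not change its average. This completes the induction.

The lemma follows by taking $J$ to be the set of all colors and $\delta=\min(\delta_J,c/2)$. \qed

\subsubsection{Proof of Lemma \ref{lem:ident}}

\emph{Step 1: product arrays.} Let $X_{it}=a_if_tv$, with scalars $a_i,f_t\ge0$ and $\|v\|\le1$. We show that
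\begin{equation}\label{eq:rankone}
\|X\|\le\delta^{-2}\|\Pi\circ X\|_2+\delta^{-1/2}\bigl(\|a\|_\infty\|f\|+\|a\|\|f\|_\infty\bigr).
\end{equation}
Assume $X\ne0$, and note that $\|X\|=\|a\|\|f\|\|v\|$. Put $\mu_i=a_i^2/\|a\|^2$ and $\nu_t=f_t^2/\|f\|^2$. If some weight exceeds $\delta$, the second term alone bounds $\|X\|$. Otherwise take $S\times R$ from Lemma \ref{lem:pool}. Let $a_S$ and $f_R$ be the restrictions of $a$ and $f$, and let $e=\bar\Pi_{S,R}v/\|\bar\Pi_{S,R}v\|$. Multiplying $\Pi\circ X$ by the unit vectors $a_S/\|a_S\|$ and $f_R\otimes e/\|f_R\|$ gives
\[
\|\Pi\circ X\|_2\ge\frac{\sum_{i\in S}\sum_{t\in R}a_i^2f_t^2\,e'\Pi_{it}v}{\|a_S\|\|f_R\|}
=\|a_S\|\|f_R\|\,\|\bar\Pi_{S,R}v\|\ge\delta^2\|X\|.
\]

\emph{Step 2: approximation by product arrays.} Let $s=\|\Delta\|_*$. Write the singular value decomposition as $\Delta=\sum_js_j\xi_j\chi_j'$ with $s_1\ge s_2\ge\cdots$. Let $\Lambda_i$ have coordinates $\sqrt{s_j}\,\xi_{j,i}$. Let $F_t$ have columns $\sqrt{s_j}\,\chi_{j,t}$, where $\chi_{j,t}\in\R^d$ is the $t$th block of $\chi_j$. Then $\Delta_{it}=F_t\Lambda_i$. With $a_i=\|\Lambda_i\|$ and $f_t=\|F_t\|$ we have $\|a\|^2=\|f\|^2=s$. By the Cauchy--Schwarz inequality,
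\[
a_i^2=\sum_js_j\xi_{j,i}^2\le\Bigl(\sum_js_j^2\xi_{j,i}^2\Bigr)^{1/2}=\Bigl(\sum_t\|\Delta_{it}\|^2\Bigr)^{1/2}\le D\sqrt T.
\]
The same argument for the $d$ columns of period $t$ gives $f_t^2\le D\sqrt{dN}$.

Fix $\epsilon\in(0,1)$ and $k=\lceil\epsilon^{-2}\rceil$. Keeping the first $k$ singular values changes $\Delta$ by at most $(s_{k+1}s)^{1/2}\le\epsilon s$ in Frobenius norm. Let $\Lambda_i^k$ and $F_t^k$ be the truncations, padded with zeros if necessary. Round $\Lambda_i^k/a_i$ and $F_t^k/f_t$ to points $\tilde\Lambda_i$ and $\tilde F_t$ of fixed finite $\epsilon$-nets in the unit balls of $\R^k$ and $\R^{d\times k}$, with the convention $0/0=0$. Define $X_{it}=a_if_t\tilde F_t\tilde\Lambda_i$. Since $\|X_{it}-F_t^k\Lambda_i^k\|\le2\epsilon a_if_t$,
\[
\|X-\Delta\|\le3\epsilon s.
\]
The values of $(\tilde\Lambda_i,\tilde F_t)$ partition the cells into at most $q$ rectangles, where $q$ depends only on $\epsilon$ and $d$. The restriction $X_Q$ to each rectangle $Q$, extended by zeros, is a product array as in Step 1.

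\emph{Step 3: summation.} A submatrix has no larger spectral norm than the full matrix, and $\|\Pi_{it}\|\le1$. Hence $\|\Pi\circ X_Q\|_2\le\|\Pi\circ\Delta\|_2+\|(X-\Delta)_Q\|$. With $h=\|a\|_\infty+\|f\|_\infty$, inequality \eqref{eq:rankone} gives
\[
\|X_Q\|\le\delta^{-2}\|\Pi\circ\Delta\|_2+\delta^{-2}\|(X-\Delta)_Q\|+h\sqrt{s/\delta}.
\]
Taking the Euclidean norm over the rectangles and using $\|\Delta\|\le\|X\|+3\epsilon s$, we obtain
\[
\|\Delta\|\le3\epsilon(1+\delta^{-2})s+\sqrt q\,\delta^{-2}\|\Pi\circ\Delta\|_2+h\sqrt{qs/\delta}.
\]
Because $\delta$ does not depend on $\epsilon$, we can choose $\epsilon$ with $3\epsilon(1+\delta^{-2})\le\eta/2$. The last term is at most $\eta s/2+qh^2/(2\eta\delta)$, and $h^2\le2D(\sqrt T+\sqrt{dN})$. \qed

\subsubsection{Proof of Lemma \ref{lem:schur}}

Write $b_{it}=\sum_j\Lambda_{ij}F_{tj}$, where $F_{tj}$ is the $j$th column of $F_t$. For unit vectors $p\in\R^N$ and $q=(q_t)\in\R^{mT}$,
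\begin{align*}
\sum_{i,t}p_iq_t'V_{it}b_{it}&=\sum_j\sum_{i,t}p_i\Lambda_{ij}\,\langle V_{it},q_tF_{tj}'\rangle\\
&\le\|V\|_2\sum_j\Bigl(\sum_ip_i^2\Lambda_{ij}^2\Bigr)^{1/2}\Bigl(\sum_t\|q_t\|^2\|F_{tj}\|^2\Bigr)^{1/2}.
\end{align*}
By the Cauchy--Schwarz inequality, the sum over $j$ is at most $L$. \qed

\subsection{Proof of Proposition \ref{prop:examples}}

Let $\mathcal A$ be free.

(a) A row that lists the elements of $\mathcal A$ is a limit of rows satisfying \eqref{eq:stable}. By compactness of $\mathbb A$, one matrix $W$ satisfies $(Wv)'Av\ge c\|v\|^2$ for all $A\in\mathcal A$ and all $v$. The inequality extends to the convex hull and implies full column rank. For the exchanged version, use a column.

(b) The range of $\phi$ is closed, so it contains $\mathcal A$. Suppose that $\mathcal A$ contains $A\ne\tilde A$. For any $k$, approximate the $k\times k$ array with $A$ on the diagonal and $\tilde A$ elsewhere to within $\|A-\tilde A\|/4$. Then $\|\phi(a_i,f_i)-\phi(a_j,f_i)\|\ge\|A-\tilde A\|/2$ for $i\ne j$. By uniform continuity, $a_1,\dots,a_k$ are separated by a distance that does not depend on $k$. This contradicts compactness. Hence $\mathcal A$ consists of one matrix of rank $d$.

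(c) Every element of $\mathcal A$ has absolute value at least $c$. If both signs occurred, approximation with $\epsilon<c$ would produce the excluded pattern. So the convex hull does not contain zero. \qed

\subsection{Proofs of Theorems \ref{thm:bound}, \ref{thm:lowrank} and \ref{thm:local}}

Let $b,\beta^0\in\mathcal K_L$ and $\Delta=b-\beta^0$. Then $\Psi(b)=U-\tau\Pi\circ\Delta-V\circ\Delta$. Lemma \ref{lem:schur}, applied to $b$ and to $\beta^0$, gives
\begin{equation}\label{eq:basic}
\tau\|\Pi\circ\Delta\|_2\le\|\Psi(b)\|_2+\|U\|_2+2L\|V\|_2.
\end{equation}

Take $b=\bsp$ and $L=\sqrt G$. Then $\|\Psi(b)\|_2\le\|\Psi(\beta^0)\|_2=\|U\|_2$. The array $\Delta$ has rank at most $2G$, so \eqref{eq:cone} applies with $K=\sqrt{2G}$ and $D=2$. Combining it with \eqref{eq:basic} and dividing by $\sqrt{NT}$ gives \eqref{eq:bound}. For Theorem \ref{thm:local}, apply \eqref{eq:cone} to the restrictions of $\Pi$ and $\Delta$ to $S\times R$. Restriction increases neither the rank nor the spectral norm, and \eqref{eq:basic} does not require $\Pi\in\F$.

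Now take $b=\bcv$, and let $\beta^0$ have rank at most $r$. If $\lambda\ge\|U\|_2$, then $\beta^0$ is feasible, so $\|\Psi(b)\|_2\le\lambda$ and $\|b\|_*\le\|\beta^0\|_*$. We use the decomposition of Recht, Fazel and Parrilo (2010). Let $P_1$ and $P_2$ project onto the column and row spaces of $\beta^0$. Put $\Delta_2=(I-P_1)\Delta(I-P_2)$ and $\Delta_1=\Delta-\Delta_2$. Then $\Delta_1$ has rank at most $2r$ and $\|\Delta_1\|\le\|\Delta\|$. Moreover,
\[
\|\beta^0\|_*\ge\|\beta^0+\Delta_2\|_*-\|\Delta_1\|_*=\|\beta^0\|_*+\|\Delta_2\|_*-\|\Delta_1\|_*.
\]
Hence $\|\Delta\|_*\le2\|\Delta_1\|_*\le2\sqrt{2r}\|\Delta\|$. Inequalities \eqref{eq:cone}, with $D=2L$, and \eqref{eq:basic} prove Theorem \ref{thm:lowrank}. The case $r=G$, $L=\sqrt G$ completes the proof of Theorem \ref{thm:bound}. \qed

\subsection{Proof of Theorem \ref{thm:main}}

\emph{Upper bound in (a).} Lata{\l}a (2005) shows that a matrix $X$ with independent centered entries satisfies
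\[
\E\|X\|_2\le C\Bigl\{\max_i\Bigl(\sum_t\E X_{it}^2\Bigr)^{1/2}+\max_t\Bigl(\sum_i\E X_{it}^2\Bigr)^{1/2}+\Bigl(\sum_{i,t}\E X_{it}^4\Bigr)^{1/4}\Bigr\}
\]
with a universal $C$. Applying this to each coordinate of $U_{it}$ and $V_{it}$ shows that $\E\|U\|_2+\E\|V\|_2$ is at most a constant times $\sqrt N+\sqrt T$. The claim follows from \eqref{eq:bound}, $\tau\le1$ and $\ell(\bsp,\beta^0)\le2$.

\emph{A family of distributions.} Let $B=4\sqrt{md}$. For $A\in\mathbb A$ and $\|v\|\le1$, let $P_{A,v}$ be the law of $(z,x,y)$ on $\{\pm1\}^m\times\{\pm B\}^d\times\{\pm B\}$ with density
\[
1+B^{-2}z'(Ax+Av\,y)
\]
relative to the uniform distribution. Since $|z'(Ax+Avy)|\le2B\sqrt{md}=B^2/2$, the density lies in $[1/2,3/2]$. Direct computation gives $\E[zx']=A$ and $\E[zy]=Av$, so $\E[z(y-x'v)]=0$. Both $\|zx'\|$ and $\|z(y-x'v)\|$ are at most $8md$. Hence $(\bigotimes_{i,t}P_{\tau\Pi_{it},\beta_{it}},\beta)\in\mathcal P$ for all $\Pi\in\F$ and $\beta\in\mathcal B_G$. Bounding the Kullback--Leibler divergence by the chi-squared divergence gives
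\begin{equation}\label{eq:kl}
\mathrm{KL}(P_{A,v},P_{A,\tilde v})\le2B^{-2}\|A(v-\tilde v)\|^2\le\tfrac18\|A(v-\tilde v)\|^2.
\end{equation}

\emph{Lower bound in (a).} We use Assouad's method (Tsybakov, 2009). Fix any $N\times T$ array $\Pi\in\F$ and a unit vector $e$. Suppose that $N\le T$, and let $\beta_{it}=\omega_tr_{NT}e$ with $\omega$ uniform on $\{\pm1\}^T$. By \eqref{eq:kl}, changing one $\omega_t$ gives a divergence of at most $N\tau^2r_{NT}^2/2\le1/2$. By Pinsker's inequality the total variation distance is at most $1/2$. So any estimator of $\omega_t$ errs with probability at least $1/4$.

Given $\hat\beta$, estimate $\omega_t$ by the sign of $\sum_ie'\hat\beta_{it}$. An error implies $\sum_i\|\hat\beta_{it}-\beta_{it}\|^2\ge Nr_{NT}^2$. If $\varphi\in[0,1]$ is the fraction of errors, then $\ell\ge r_{NT}\sqrt\varphi\ge r_{NT}\varphi$, and so $\E\ell\ge r_{NT}/4$. If $T<N$, use $\beta_{it}=\omega_ir_{NT}e$, which has at most two groups, and exchange the indices.

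\emph{Part (b).} There are a free set $\{A_l\}$, convex weights $p_l$ and a unit vector $e$ such that $\bar A=\sum_lp_lA_l$ satisfies $\bar Ae=0$. Let $\beta_{it}=\omega_ie$ with $\omega$ uniform on $\{\pm1\}^N$. Independently draw i.i.d.\ labels $l(i,t)$ with probabilities $p_l$. Suppose first that the data are drawn from $\bigotimes_{i,t}P_{\tau A_{l(i,t)},\beta_{it}}$. The density is affine in $A$, so
\[
\sum_lp_lP_{\tau A_l,\pm e}=P_{\tau\bar A,\pm e}=P_{\tau\bar A,0}.
\]
The data are therefore independent of $\omega$.

For every $b$ we have $\min\{\ell(b,\beta),2\}+\min\{\ell(b,-\beta),2\}\ge2$, because $\ell(\beta,-\beta)=2$. Thus $\E\min\{\ell(\hat\beta,\beta),2\}\ge1$ for every estimator. For any classification rule, the number $H$ of disagreements with $\omega$ is binomial with parameters $N$ and $1/2$. Hence
\[
\E\min(H,N-H)=N/2-\E|H-N/2|\ge N/2-\sqrt N/2.
\]

The array $(A_{l(i,t)})$ need not belong to $\F$. By freeness, we can replace each of its finitely many realizations by a member of $\F$ within $\epsilon$ in every cell. This gives a prior on $\mathcal P$, and it changes the joint law of $\omega$ and the data by at most $NT\epsilon$ in total variation. Both losses above are bounded, so letting $\epsilon\to0$ proves the two lower bounds. Finally, $\ell(0,\beta^0)\le1$ on $\mathcal B_G$. \qed

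\subsection{Proof of Theorem \ref{thm:class}}

We use two standard facts (Doukhan, 1994, Sections 1.2 and 1.4). Let $(X_t)$ be a centered sequence with the mixing rate of Assumption \ref{ass:class}(c) and uniformly bounded moments of all orders. First, its covariances at lag $l$ are bounded by a summable sequence. Second, $\E|\sum_{t\le T}X_t|^{2p}\le C_pT^p$ for every integer $p\ge1$. The bounds depend only on the mixing and moment constants. They apply to polynomials in $(w_{it},w_{jt})$ of bounded degree and with bounded coefficients, since the mixing coefficients of a pair of independent units are at most the sum of the individual ones. As $N\le T^\kappa$, Markov's inequality and a union bound show that $O(N^2)$ time averages of such polynomials differ from their means by $o_p(1)$ uniformly.

\emph{Step 1: the preliminary estimator.} We have
\[
\E\|U\|_2^4\le\E\|UU'\|^2=\sum_{i,j}\E\Bigl(\sum_tU_{it}'U_{jt}\Bigr)^2=O(NT^2+N^2T),
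\]
and likewise for $V$. Hence $(\|U\|_2+\|V\|_2)/\sqrt{NT}=O_p(n^{-1/4})$. By Theorem \ref{thm:bound} and Assumption \ref{ass:class}(d), $\ell(\bcv,\beta^0)^2=O_p(\bar\lambda^2)=o_p(\rho^3)$.

\emph{Step 2: the number of groups.} Call a row good if it is within $\rho$ of its true path. With probability approaching one, fewer than $\rho N$ rows are not good. Assume this, and that $\rho<c_0/10$. Every good row is central, because its group has at least $(c_0-\rho)N\ge\rho N$ good rows. Every central row is within $2\rho$ of a good row, and hence within $3\rho$ of exactly one true path. Two selected rows cannot share that path, since their distance exceeds $6\rho$. If some path had no selected row, a good row of that group would be at distance at least $c_0-4\rho>6\rho$ from all selected rows, contradicting maximality. So $\hat G=G^0$ and, after relabeling, each path $\tilde\theta_g$ is within $3\rho$ of $\theta_g^0$.

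\emph{Step 3: the population criterion.} Define
\[
s_i(g)=\max_h\max_{H\in\mathcal H_i}\Bigl|\frac1T\sum_t\bigl\{\Pi_{it}(\theta^0_{g_i^0t}-\theta^0_{gt})\bigr\}'\,\E[H_t]\,(\theta^0_{ht}-\theta^0_{gt})\Bigr|.
\]
Since $\|\tilde\theta_{gt}\|\le\sqrt G$, replacing $\tilde\theta$ by $\theta^0$ changes the $t$th summand in $S_i(g)$ by at most a constant times
\[
(1+\|w_{it}\|^4+\|w_{jt}\|^4)\bigl(\|\tilde\theta_{gt}-\theta^0_{gt}\|+\|\tilde\theta_{ht}-\theta^0_{ht}\|\bigr),
\]
where $j$ is the unit that defines $H$, if there is one. We have $\max_iT^{-1}\sum_t\|w_{it}\|^8=O_p(1)$. By the Cauchy--Schwarz inequality, the total change is $O_p(\rho)$ uniformly. The uniform law of large numbers above and the independence of units then give
\[
\xi:=\max_{i,g}|S_i(g)-s_i(g)|\to_p0.
\]
Because $s_i(g_i^0)=0$, the event $\hat g_i=g$ implies $s_i(g)\le2\xi$.

\emph{Step 4: part (a).} Fix $g\ne h$. Let $S$ be the set of units with $g_i^0=h$ and $\hat g_i=g$, and suppose that $q=|S|\ge1$. Let $\Delta$ be the $q\times T$ array whose rows all equal $(\theta^0_{ht}-\theta^0_{gt})_t$. It has rank one, and $\|\Delta\|\ge c_0\sqrt{qT}$. The restriction $\Pi_S$ of $\Pi$ to these rows belongs to $\F$.

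Each row of $\Pi_S\circ\Delta$ has squared norm at most $4T$. The inner product of rows $i\ne j$ is at most $Ts_i(g)\le2\xi T$ in absolute value. Bounding the Gram matrix by its absolute row sums gives $\|\Pi_S\circ\Delta\|_2^2\le T(4+2\xi q)$. Inequality \eqref{eq:cone} is deterministic, so it applies to the random set $S$. With $C_1=C(1)$,
\[
c_0\sqrt{qT}\le C_1\bigl\{\sqrt{T(4+2\xi q)}+2\sqrt q+2\sqrt T\bigr\}.
\]
Therefore $\sqrt q\,(c_0-C_1\sqrt{2\xi}-2C_1/\sqrt T)\le4C_1$. With probability approaching one, $q\le(8C_1/c_0)^2$. Summing over pairs $(g,h)$ proves (a).

\emph{Step 5: part (b).} Let unit $i$ satisfy \eqref{eq:stable}, let $g\ne h=g_i^0$, and put $v_t=\theta^0_{ht}-\theta^0_{gt}$. Then $T^{-1}\sum_t(\Pi_{it}v_t)'W_iv_t\ge cc_0^2$. The absolute values of the entries of $W_i$ sum to at most $\sqrt{md}$. So one of the constant sequences in $\mathcal H_i$ gives $s_i(g)\ge cc_0^2/\sqrt{md}$. This bound does not depend on $i$, and it exceeds $2\xi$ with probability approaching one. \qed

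\subsection{Proof of Theorem \ref{thm:inference}}

Let $N_g$ be the size of group $g$, and let $Q_{it}=z_{it}x_{it}'$. Sums over $i$ below run over the true group.

\emph{Part (a).} Put $c_*=1/(64mC_1^2)$, with $C_1=C(1)$ from \eqref{eq:cone}. Take a window of at most $k$ consecutive periods after period $k$. Let $R$ be the set of periods in it with $\sigma(\Gamma_{gt})<c_*$, and suppose that $q=|R|\ge1$. For $t\in R$ choose a unit vector $e_t$ with $\|\Gamma_{gt}e_t\|<c_*$.

For $s<t$ in $R$, the matrix $N_g^{-1}\sum_i\E[Q_{is}'Q_{it}]$ is a block of $\Gamma_{gt}$. By the covariance bound, $\|\E[Q_{is}'Q_{it}]-\Pi_{is}'\Pi_{it}\|\le\vartheta_{t-s}$ for a summable sequence $(\vartheta_l)$. Hence
\[
\Bigl|\frac1{N_g}\sum_i(\Pi_{is}e_s)'\Pi_{it}e_t\Bigr|\le c_*+\vartheta_{t-s}.
\]
Let $\Phi$ be the $mN_g\times q$ matrix with columns $(\Pi_{it}e_t)_i$ for $t\in R$. Bounding its Gram matrix by absolute row sums gives $\|\Phi\|_2^2\le N_g(C_2+qc_*)$, where $C_2=1+2\sum_l\vartheta_l$.

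Let $\Delta$ be the $N_g\times q$ array with $\Delta_{it}=e_t$, which has rank one. Restrict $\Pi$ to group $g$ and to $R$. Up to the order of its columns, $\Pi\circ\Delta$ consists of $m$ submatrices of $\Phi$ placed side by side. So $\|\Pi\circ\Delta\|_2^2\le m\|\Phi\|_2^2$, and \eqref{eq:cone} gives
\[
\sqrt{N_gq}\le C_1\bigl\{\sqrt{mN_g(C_2+qc_*)}+\sqrt{N_g}+\sqrt q\bigr\}.
\]
Once $N_g\ge16C_1^2$, this implies $\sqrt q\le2C_1(\sqrt{mC_2}+1)$. The periods $k+1,\dots,T$ are covered by at most $T/k$ windows, which proves (a).

\emph{Parts (b) and (c).} By Theorem \ref{thm:class}, with probability approaching one the estimated and true groups differ by a bounded number of units. The moment condition gives $\max_{j\le N}\max_{0\le l\le k}\|w_{j,t-l}\|=O_p(N^\epsilon)$ for every $\epsilon>0$. The summands in $\hat\Gamma$, in $\hat\gamma$ and in the coefficients of the quadratic $\hat\Omega(\cdot)$ are polynomials of fixed degree in these variables. Replacing the estimated group by the true one therefore changes these averages by $o_p(N^{-1/2})$, and $\hat N_g/N_g\to_p1$.

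The vector $\zeta_{it}u_{it}$ is $z_{it}u_{it}$ multiplied by a matrix determined by the past of unit $i$. It has mean zero by Assumption \ref{ass:seq}. These vectors are independent over $i$ and have bounded moments of all orders. Lyapunov's theorem gives
\[
N_g^{1/2}\Omega_{gt}^{-1/2}(\hat\gamma-\hat\Gamma\theta^0_{gt})\to_d\mathcal N(0,I_{m+kd}).
\]
Chebyshev's inequality gives $\hat\Gamma-\Gamma_{gt}\to_p0$ and $\hat\Omega(\theta^0_{gt})-\Omega_{gt}\to_p0$. This proves (b).

If $\sigma(\Gamma_{gt})\ge c_*$, then $\hat J-J\to_p0$, where $J=(\Gamma_{gt}'\Gamma_{gt})^{-1}\Gamma_{gt}'$. The eigenvalues of $J\Omega_{gt}J'$ are bounded and bounded away from zero. Since $\hat\theta_{gt}-\theta^0_{gt}=\hat J(\hat\gamma-\hat\Gamma\theta^0_{gt})=O_p(N^{-1/2})$ and the coefficients of $\hat\Omega(\cdot)$ are $O_p(1)$, we have $\hat\Sigma_{gt}-J\Omega_{gt}J'\to_p0$. Part (c) follows from Slutsky's theorem along subsequences on which $\Gamma_{gt}$ and $\Omega_{gt}$ converge. \qed

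\end{document}
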